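# Transport Maps of Non-Uniform Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability flow of a diffusion model turns Gaussian noise into data by a deterministic map. In a non-uniform model, where pixels have separate noise levels, this map depends on the path that the levels follow. We determine which maps can be obtained when the score is exact and the levels may move both down and up.

Consider any bounded distribution in dimension at least two whose covariance graph is connected. We prove that every transport map from the Gaussian is an $L^2$ limit of such flows, unless the distribution is centrally symmetric, in which case the limits are exactly the odd transport maps. In both cases the optimal transport map is a limit, and a detour of arbitrarily small amplitude in any given schedule suffices. For almost every sufficiently large finite dataset, two noise levels shared by two groups of pixels already give all transport maps.

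Movement in both directions is necessary. For almost every dataset of at least three points and all but a discrete set of final noise levels, monotone schedules stay a positive distance from optimal transport. The results concern expressivity and give no bound on the length of the schedules.

## 1. Introduction

A generative model specifies both a distribution and a way of assigning samples to latent codes. For diffusion models the assignment is made by the probability flow ODE [2], which is also the heat flow transport of Kim and Milman [4]. Once the forward process is fixed, the data distribution determines this map.

Khrulkov et al. [3] conjectured that the map is the optimal transport map of Brenier [17], and proved this for Gaussian data. Lavenant and Santambrogio [6] disproved the conjecture. A related counterexample was given earlier by Tanana [5], and [7] is a recent discussion.

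Batzolis, Stanczuk, Schönlieb and Etmann [1] let each pixel diffuse at its own speed. They used one speed per wavelet scale to imitate multi-scale normalizing flows, and two speeds for conditional generation. Later models accept a separate noise level for each token [8, 9], or learn anisotropic schedules [10]. A single score model of this kind defines a whole family of normalizing flows, one for each schedule. This raises the question of how large the family is, and whether it contains the optimal map that uniform diffusion misses.

We answer this for schedules made of sampling and inversion steps. Under the assumptions below, the family is as large as the marginals and one possible symmetry allow.

The closest mathematical results come from control theory. Groups of diffeomorphisms can be controlled when vector fields may be multiplied by arbitrary functions [11]. Suitably chosen finite families of fields interpolate or approximate general maps [12, 13]. The holonomy of optimal transport itself is studied in [14]. In our problem the data dictate the vector fields, the controls do not depend on the state, and every trajectory has prescribed marginals. We use the classical description of holonomy by curvature [15] and the approximation of measure-preserving maps by incompressible flows [16]. The main work is to identify what the curvature generates.

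**We make four contributions:**

1. We classify the limits of per-pixel probability flows for all bounded data with a connected covariance graph (Theorem 1).
2. We show that two speeds give every transport map for almost every finite dataset above a sharp size threshold (Theorem 2).
3. We deduce that schedules approximate optimal transport for every bounded distribution in dimension at least two, after a linear change of coordinates if needed (Corollary 1).
4. We show that, for generic datasets and final noise levels, no monotone per-pixel schedule does so, even if it is chosen using the data (Theorem 3).

## 2. Notation

- **Data.** Throughout, $d\ge2$ and $X\sim p$ is bounded. We assume $\mathbb EX=0$, since a mean only translates the flows. We write $C=\mathbb E XX^T$. The *covariance graph* joins $i\ne j$ when $C_{ij}\ne0$. We call $p$ *symmetric* if $-X\sim p$. A *dataset* is identified with its uniform distribution, then centred. "Almost every" refers to Lebesgue measure on its points.
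- **Latent space.** The standard Gaussian measure and its density are both denoted by $\gamma$. The norm $\|\cdot\|$ is that of $L^2(\gamma)$, and $W_2$ is the quadratic Wasserstein distance.
- **Automorphisms.** $\mathrm{Aut}$ is the topological group of invertible $\gamma$-preserving maps modulo null sets, with convergence in measure. Its subgroup $\mathrm{Aut}(A)$ fixes all points outside $A$. A map $T$ is *odd* if $T(-z)=-T(z)$.
- **Vector fields.** A field $v$ is *solenoidal* if $\operatorname{div}(\gamma v)=0$. For orthonormal vectors $a,b$, put
$$V_{ab}[f]=\big((a\cdot z)f-\partial_af\big)b-\big((b\cdot z)f-\partial_bf\big)a .$$
This field is solenoidal, and $V_{ab}[1]$ is an infinitesimal rotation. We write $V_{ij}$ when $a=e_i$ and $b=e_j$.
- **Other conventions.** The product $\lambda x$ of two vectors is taken coordinatewise. The polynomials $He_k$ are the probabilists' Hermite polynomials. Convergence in $C^\infty$ means uniform convergence of each derivative on compact sets.

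## 3. Methods

### 3.1 Background: non-uniform probability flows

With linear drifts, the forward process of [1] has coordinates $x_i=\alpha_iX_i+\sigma_ig_i$, where $g\sim\gamma$. Set $\lambda_i=\alpha_i/\sigma_i$ and $z_i=x_i/\sigma_i$. The rescaled state has density and denoiser
$$\rho_\lambda(z)=\mathbb E\,\gamma(z-\lambda X),\qquad m(\lambda,z)=\mathbb E[X\mid \lambda X+g=z].$$
In these variables the probability flow ODE is
$$dz_i=m_i(\lambda,z)\,d\lambda_i,\qquad i=1,\dots,d. \tag{1}$$

A *schedule* is a Lipschitz path $c:[0,1]\to[0,\infty)^d$ of values of $\lambda$. It is *monotone* if every coordinate is nondecreasing. Increasing $\lambda_i$ is a sampling step for pixel $i$, and decreasing it is an inversion step.

The denoiser is bounded and real analytic on $\mathbb R^d\times\mathbb R^d$. Hence (1) defines a diffeomorphism $\Phi_c$ of $\mathbb R^d$. Since
$$\partial_{\lambda_i}\rho+\partial_{z_i}(\rho m_i)=0, \tag{2}$$
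the map $\Phi_c$ sends $\rho_{c(0)}$ to $\rho_{c(1)}$, whether or not $c$ is monotone. In particular, if $c$ runs from $0$ to $L\mathbf 1$, then $\Phi_c/L$ sends $\gamma$ to the law of $X+g/L$. All such schedules generate the same distribution.

### 3.2 The maps generated by schedules

The dependence of $\Phi_c$ on the path is measured by the commutators of the fields $D_i=\partial_{\lambda_i}+m_i\partial_{z_i}$. Let $\Sigma(\lambda,z)$ be the posterior covariance of $X$.

**Proposition 1.** *The curvature $F_{ij}=[D_i,D_j]$ is*
$$F_{ij}=\rho^{-1}\big(\partial_{z_j}(\rho\Sigma_{ij})\,e_i-\partial_{z_i}(\rho\Sigma_{ij})\,e_j\big). \tag{3}$$
*The map $\Phi_c$ depends only on the endpoints of $c$ if and only if the pixels are independent.*

We consider two families of schedules: all per-pixel schedules, and the two-speed schedules of Section 3.3.

**Definition.** A family is *universal* if the following holds. Take any schedule in the family from $0$ to some $\lambda$, any point on it, any $\delta>0$ and any $T\in L^2(\gamma;\mathbb R^d)$. Then one can insert at that point a polygonal loop from the family, staying within distance $\delta$ of the point, so that the resulting schedule $c$ satisfies
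$$\|\Phi_c-T\|\le W_2(\rho_\lambda,T_\#\gamma)+\delta. \tag{4}$$
The family is *odd-universal* if this holds for all odd $T$.

The Wasserstein term in (4) is a lower bound for every schedule. It vanishes when $T$ transports $\gamma$ to $\rho_\lambda$.

**Theorem 1.** *Suppose that $p$ is bounded and its covariance graph is connected.*

1. *If $p$ is not symmetric, per-pixel schedules are universal.*
2. *If $p$ is symmetric, every $\Phi_c$ is odd, and per-pixel schedules are odd-universal.*

The proof is in Appendix A.3. No density or smoothness of $p$ is required. For example, a finite ferromagnetic Ising model on a connected graph gives all odd transport maps in zero field, and all transport maps in a nonzero uniform field.

**Corollary 1.** *Let $p$ be bounded, and let $T$ be the Brenier map from $\gamma$ to $p$. There is an invertible matrix $B$ such that $T$ is an $L^2$ limit of samplers $B^{-1}\Phi_c/L$, where $\Phi_c$ is a per-pixel flow for the data $BX$. If the covariance graph is connected, one can take $B$ to be the identity.*

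### 3.3 Application to multi-scale and two-speed diffusion

The models trained in [1] use only a few speeds. Fix a partition of the coordinates into nonempty sets $I$ and $J$. A *two-speed schedule* has one common value of $\lambda_i$ on $I$ and another on $J$. The groups may be an image and its condition, or coarse and fine Haar coefficients.

**Theorem 2.** *For almost every dataset of $n$ points, two-speed schedules are universal if and only if*
$$n>\max(|I|,|J|,2).$$

The proof is in Appendix A.4. Thus two scalar controls suffice in every dimension. A model with more groups inherits the approximation of all transport maps, since its groups can be merged into two.

### 3.4 Application to conditional generation

A schedule cannot change the output law when the latent code has law $\gamma$. If the code is drawn with a smaller variance, the schedule can take over the role of guidance.

**Corollary 2.** *Suppose a family of schedules is universal for $p$. Let $q$ have a bounded density with respect to $p$, as does a posterior with bounded likelihood. For every $\varepsilon>0$ and all sufficiently small $\eta>0$, there are $L$ and a schedule $c$ in the family from $0$ to $L\mathbf1$ such that*
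$$W_2\big((\Phi_c/L)_\#\mathcal N(0,\eta^2\mathrm{Id}),\,q\big)<\varepsilon.$$

The flow here uses only the unconditional denoiser of $p$. Both corollaries are proved in Appendix A.5.

### 3.5 Monotone schedules

The inversion steps cannot be removed. Put $K_z=\mathbb E[(z\cdot X)XX^T]$.

**Theorem 3.** *Let $p$ have finite support with at least two points. Suppose each coordinate attains its maximum at exactly one support point.*

1. *If a monotone schedule from $0$ to $L\mathbf1$ has a flow map that is a gradient, then it is uniform: all its coordinates agree at all times.*
2. *Suppose also that $K_zC\ne CK_z$ for some $z$. Let $T_L$ be the Brenier map from $\gamma$ to $\rho_{L\mathbf1}$. For all $L>0$ outside a discrete set,*
$$\inf_{c\ \mathrm{monotone\ from}\ 0\ \mathrm{to}\ L\mathbf 1}\|\Phi_c-T_L\|>0 .$$

*Both assumptions hold for almost every dataset of $n\ge3$ points.*

The proof is in Appendix A.6.

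## 4. Conclusions and future work

For independent pixels, the endpoints of the schedule determine the latent code of an image. For bounded data with a connected covariance graph, the only constraints that survive in the limit are the marginals and central symmetry. Optimal transport can therefore be approximated with the exact score alone, although generically this requires inversion steps.

Our proofs do not bound the length of the loops, so they imply neither faster sampling nor robustness to score errors. Two cases also remain open: per-pixel schedules for general dependent data with a disconnected covariance graph, and two-speed schedules for general distributions of infinite support.

## Appendix A. Proofs

### A.1 Curvature and loops

**Proof of Proposition 1.** We have $[D_i,D_j]=(D_im_j)e_j-(D_jm_i)e_i$. Differentiating under the expectation gives
$$\partial_{\lambda_i}(\rho m_j)=-\partial_{z_i}\big(\rho\,\mathbb E[X_iX_j\mid z]\big).$$
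Together with (2), this gives $\rho D_im_j=-\partial_{z_i}(\rho\Sigma_{ij})$, which proves (3).

If flows depend only on endpoints, then $F_{ij}=0$. For $i\ne j$, the integrable function $\rho\Sigma_{ij}$ is then constant in $z_i$, so it vanishes. At $\lambda=\mathbf1$ we have $\partial_i\partial_j\log\rho=\Sigma_{ij}$. Hence $\rho_{\mathbf1}$, and therefore $p$, is a product. Conversely, for a product measure, (1) splits into scalar equations. ∎

Fix one of the two families. For two speeds we regard $\lambda$ as a point of $[0,\infty)^2$, and the only curvature is $\sum_{i\in I,j\in J}F_{ij}$.

Let $\mathcal H$ be the group of flows of polygonal loops at $0$, and let $G$ be its closure in $\mathrm{Aut}$. A *lasso field* is a pullback $\Phi_c^*F(c(1),\cdot)$, where $c$ is a polygonal schedule starting at $0$ and $F$ is a curvature. Lasso fields are solenoidal. Let $\mathfrak L$ be their closed linear span in $C^\infty$.

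The next lemma adapts the Ambrose–Singer argument and its analytic version [15].

**Lemma 1.**

1. *$\mathfrak L$ is a Lie algebra.*
2. *Let $\Omega$ be open and of full measure. Suppose a smooth solenoidal field $v$, compactly supported in $\Omega$, is a locally uniform limit on $\Omega$ of members of $\mathfrak L$. Then its flow lies in $G$.*
3. *Let $e$ be the segment from $0$ to a point $\lambda^0$. Let $U$ be a ball around $\lambda^0$, intersected with the orthant. The maps $\Phi_e^{-1}\Phi_\ell\Phi_e$, for polygonal loops $\ell$ in $U$ at $\lambda^0$, are dense in $G$.*

*Proof.* Follow $c$, then a coordinate square of side $\sqrt\varepsilon$, then $c$ backwards. To first order in $\varepsilon$ this produces a lasso field, with either sign according to the orientation. By composition, every finite linear combination $w$ of lasso fields has maps $g_\varepsilon\in\mathcal H$ with
$$g_\varepsilon=\mathrm{id}+\varepsilon w+o(\varepsilon)\quad\text{in }C^\infty. \tag{5}$$

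(1) Pullback by $\mathcal H$ permutes the lasso fields, so it preserves $\mathfrak L$. For $u\in\mathfrak L$, the quotient $(g_\varepsilon^*u-u)/\varepsilon$ converges to $[w,u]$. Continuity of the bracket finishes the argument.

(2) By (5) and the convergence of Euler's method, $(g_{1/N})^N$ converges to the time-one flow of $w$ wherever that flow exists. Every trajectory of $v$ starting in $\Omega$ stays in a compact subset of $\Omega$. Gronwall's inequality shows that the trajectories of $w$ converge to it as $w\to v$. This gives convergence in measure.

(3) Call a lasso *local* if its path follows $e$ and then stays in $U$. Suppose a continuous linear functional on $C^\infty$ annihilates the local lassos. It is a compactly supported distribution. Its value on a lasso is therefore a real analytic function of the vertices following $\lambda^0$. This function vanishes on an open set, hence everywhere. Any path may be prefixed by $e$ and its reverse, so the functional annihilates all lassos. By Hahn–Banach, local lassos span a dense subspace of $\mathfrak L$.

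Now let $c$ be a polygonal loop and $h_s=\Phi_{sc}$ for $0\le s\le1$. The variation formula for (1) says that $h_s^{-1}$ is the flow of the time-dependent field
$$v_s=\pm\int_0^1\sum_{i,j}s\,c_i(t)\dot c_j(t)\,\Phi_{sc|[0,t]}^*F_{ij}(sc(t),\cdot)\,dt\ \in\mathfrak L,$$
with a fixed sign. Approximate $v_s$ on compact sets by combinations of local lassos that are piecewise constant in $s$. The argument in (2), now using only local loops, approximates $h_1^{-1}$. ∎

### A.2 Measure-preserving maps and solenoidal fields

Parts (1) and (2) of the following lemma are standard without the parity condition; see [16].

**Lemma 2.** *Let $G$ be a closed subgroup of $\mathrm{Aut}$.*

1. *For $S,T\in L^2$, we have $\inf_{g\in\mathrm{Aut}}\|S\circ g-T\|=W_2(S_\#\gamma,T_\#\gamma)$. If $S$ and $T$ are odd, odd $g$ suffice.*
2. *If $G$ contains the flows of all smooth compactly supported solenoidal fields, then $G=\mathrm{Aut}$. If it contains the flows of the odd ones, it contains all odd automorphisms.*
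3. *If $G$ contains all odd automorphisms and a homeomorphism that is not odd, then $G=\mathrm{Aut}$.*
4. *If $G$ contains $\mathrm{Aut}(A)$ and $\mathrm{Aut}(B)$, and $\gamma(A\cap B)>0$, then it contains $\mathrm{Aut}(A\cup B)$.*

*Proof.* An odd coordinatewise change of variables identifies $\gamma$ with the uniform measure on $(-1,1)^d$. Divide this cube into small dyadic cubes.

(1) Replace $S$ and $T$ by their averages on the cubes. By Birkhoff's theorem, an optimal coupling of the two resulting laws is a permutation $\pi$ of the cubes. In the odd case, apply Birkhoff's theorem to the pairs $\{Q,-Q\}$, with cost $\min_\pm|S_Q\mp T_{Q'}|^2$. This gives an optimal $\pi$ that commutes with $Q\mapsto-Q$.

Any automorphism inducing $\pi$ attains the claimed infimum up to $o(1)$ as the mesh shrinks. By uniform integrability, this remains true if it disagrees with $\pi$ on two cubes.

(2) Two adjacent cubes form a box with a rectangular cross-section. Let $N$ be the gauge of a smooth, centrally symmetric convex set nearly filling that rectangle. The Hamiltonian flow of $N^2$ has constant period, and after half a period it is the point reflection. Flatten the Hamiltonian near the centre and the boundary, and cut off the field in the other variables. In the limit, these flows exchange the two cubes. Such exchanges induce every permutation. Applying the proof of (1) with $S=\mathrm{id}$ gives the first claim.

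In the odd case, perform the mirrored exchange at the same time. The two boxes are disjoint because $d\ge2$. Conjugating along a path of cubes that avoids $-Q$ gives every double exchange $(Q\ Q')(-Q\ {-Q'})$ with $Q'\ne\pm Q$. These match any odd permutation except on one pair of cubes.

(3) Let $g$ be the homeomorphism. Choose a small ball $B$ such that, with $A=g(B)$, the sets $A$, $-A$ and $g(-B)$ are disjoint. Take $u,u'\in\mathrm{Aut}(A)$. The group $G$ contains an extension of $u$ supported in $A\cup(-A)$. By conjugation with $g$, it also contains an extension of $u'$ supported in $A\cup g(-B)$. The commutator of these extensions is the commutator of $u$ and $u'$.

Thus $G$ contains three-cycles of small cubes in $A$. Conjugation by odd maps gives three-cycles of any three cubes of which no two are opposite. These induce all even permutations, which suffice.

(4) A small subset of $A\setminus B$ can be exchanged with one of equal measure in $B\setminus A$ by three exchanges through $A\cap B$. After finitely many such exchanges, a given element of $\mathrm{Aut}(A\cup B)$ preserves $A$ and $B\setminus A$. It then belongs to $G$. ∎

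**Reduction.** Inserting a loop in a schedule produces a map $S\circ g\circ k$. Here $S_\#\gamma=\rho_\lambda$, the map $k\in\mathrm{Aut}$ is fixed, and $g$ ranges over the group in Lemma 1(3). If $p$ is symmetric, then $m$ is odd in $z$, so all these maps are odd. By Lemma 2(1), universality follows from $G=\mathrm{Aut}$. For symmetric $p$, odd-universality follows if $G$ contains all odd automorphisms.

**Lemma 3.** *The fields $V_{ab}[He_{k-1}(a\cdot z)]$, with $a,b$ orthonormal and $k\ge1$, span all polynomial solenoidal fields. These are dense in the smooth solenoidal fields in $C^\infty$. Both statements hold for odd fields with $k$ restricted to odd values.*

*Proof.* The operator $e^{\Delta/2}$ on polynomials preserves parity and turns $z_i-\partial_i$ into multiplication by $z_i$. It therefore identifies solenoidal fields with polynomial fields $P$ satisfying $z\cdot P(z)=0$. It sends the stated fields to
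$$(a\cdot z)^{k-1}\big((a\cdot z)b-(b\cdot z)a\big).$$
Their span contains this expression for arbitrary $a,b$, by rescaling and removing the component of $b$ along $a$.

Let $P$ be homogeneous of degree $k$, with $z\cdot P=0$. In the Fischer inner product $\sum_iP_i(\partial)Q_i(0)$, its pairing with the displayed field is
$$k!\,b\cdot P(a)-(k-1)!\,a\cdot\partial_bP(a)=\big(k!+(k-1)!\big)\,b\cdot P(a).$$
If all these pairings vanish, then $P=0$. This proves spanning.

By the Poincaré lemma, a smooth solenoidal field has the form $\sum_{i<j}V_{ij}[f_{ij}]$. If the field is odd, the $f_{ij}$ may be taken even. Approximate them by polynomials. ∎

### A.3 Per-pixel schedules

We first work in a plane, with $V=V_{12}$, polar angle $\theta$ and $s=|z|^2/2$. The field $V[f]$ has Hamiltonian $\gamma f$ for the area form $\gamma\,dz_1dz_2$. Consequently $[V[f],V[g]]$ is, up to a fixed sign, $V[\{f,g\}]$, where
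$$\{f,g\}=(f_s-f)g_\theta-f_\theta(g_s-g).$$
For radial functions $A$ and $B$ this reads
$$\{Ae^{ij\theta},Be^{il\theta}\}=i\big(l(A'-A)B-jA(B'-B)\big)e^{i(j+l)\theta}. \tag{6}$$

**Lemma 4.** *Let $\mathfrak a$ be a Lie algebra of polynomials on $\mathbb R^2$ for this bracket. Suppose it contains $1$ and a nonconstant polynomial in $z_1$. Then its $C^\infty$ closure contains every smooth even function that vanishes near the origin.*

*Proof.* We complexify. Since $\{1,g\}=-g_\theta$, each angular Fourier component of a member of $\mathfrak a$ belongs to $\mathfrak a$.

Let the given polynomial have degree $k$, and choose $q\in\{1,2\}$ of the same parity. Its components include nonzero multiples of $s^{k/2}e^{\pm ik\theta}$, and $B(s)e^{\pm iq\theta}$ with $B(s)\ne0$ for large $s$. Let $\mathfrak b$ be the subalgebra invariant under rotation by $2\pi/q$. It contains all these components.

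*Functions supported far from the origin.* By (6), the bracket of the components of orders $\pm k$ gives
$$H=ks^{k-1}-2s^k\in\mathfrak b.$$
Bracketing with $H$ multiplies a component of order $l$ by $il\tau$, where $\tau=H'-H$ is a nonconstant polynomial.

Choose $s_0$ so large that, on $(s_0,\infty)$, both $B$ and $\tau'$ are nonzero and $\tau$ avoids $\tau([0,s_0])$. Every $u\in C_c^\infty(s_0,\infty)$ is then a smooth function of $\tau$ on $[0,\infty)$. Polynomial approximation shows that $ue^{\pm iq\theta}\in\overline{\mathfrak b}$ for every such $u$. The identity
$$\{sue^{ij\theta},we^{il\theta}\}-\{ue^{ij\theta},swe^{il\theta}\}=i(j+l)\,uw\,e^{i(j+l)\theta}$$
extends this to every nonzero order divisible by $q$.

In order zero, (6) gives all functions $u'-2u$. Any member of $C_c^\infty(s_0,\infty)$ is a limit of these: solve the ODE for $u$ and cut it off far away. By Fourier expansion, $\overline{\mathfrak b}$ contains every $2\pi/q$-invariant smooth function compactly supported in $\{s>s_0\}$.

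*Propagation to the origin.* Let $\mathcal N$ be the space of compactly supported, $2\pi/q$-invariant distributions that annihilate $\gamma\mathfrak b$. All of them are supported in $\{s\le s_0\}$.

Let $\varphi_t$ be the local flow of $V[g]$, for a real $g\in\mathfrak b$. For $\omega\in\mathcal N$ and $h\in\gamma\mathfrak b$, the function $t\mapsto\omega(h\circ\varphi_t)$ is analytic while the flow exists on the support of $\omega$. All its derivatives at zero vanish, since $V[g]$ maps $\gamma\mathfrak b$ into itself. Thus $\mathcal N$ is invariant under these local flows, and in particular under rotations.

Let $r_*$ be the supremum of $|z|$ over all supports of members of $\mathcal N$, and suppose $r_*>0$. For $g=\operatorname{Re}(z_1+iz_2)^k$, the derivative of $s$ along $V[g]$ is $g_\theta$. This is positive somewhere on the circle of radius $r_*$. A short flow, defined on the whole closed disc, therefore carries a neighbourhood of that point outside the disc. After a rotation, some member of $\mathcal N$ has a support point in this neighbourhood. This contradicts the definition of $r_*$.

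So all members of $\mathcal N$ are supported at the origin. Symmetrization and Hahn–Banach give the conclusion. ∎

**Lemma 5.** *If the covariance graph is connected and every member of $\mathcal H$ is odd, then $p$ is symmetric.*

*Proof.* Use tildes for the data $\tilde X=-X$, so that $\tilde\Phi_c(z)=-\Phi_c(-z)$. The two flows agree on loops. Hence $\Psi_\lambda=\tilde\Phi_c\Phi_c^{-1}$ depends only on the endpoint $\lambda$ of a polygonal path $c$ from $0$.

Choose a path that first moves $\lambda_i$ to its final value. It shows that
$$\Psi_\lambda(z)_i=\psi_i(\lambda_i,z_i),$$
where $\psi_i(t,\cdot)$ is the increasing transport from $tX_i+g_i$ to $t\tilde X_i+g_i$. Since the data are centred, $\psi_i(t,x)=x+O(t^2)$.

Fix $i$, and choose $j\ne i$ with $C_{ij}\ne0$. The maps $\Psi_\lambda$ carry trajectories to trajectories. Differentiating their $j$th coordinate in $\lambda_j$ at $\lambda=te_i$ gives
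$$m_j(te_i,x)=\tilde m_j(te_i,\psi_i(t,x)).$$
With $N$ the normal distribution function and $\psi=\psi_i(t,x)$, we obtain
$$\mathbb E\,N(x-tX_i)=\mathbb E\,N(\psi-t\tilde X_i),$$
$$\mathbb E\,X_jN(x-tX_i)=\mathbb E\,\tilde X_jN(\psi-t\tilde X_i).$$

Suppose the moments of $X_i$ and $\tilde X_i$ first differ at order $k$, so $k\ge3$. The first identity gives
$$\psi=x+\beta t^kHe_{k-1}(x)+O(t^{k+1}),\qquad\beta\ne0.$$
The coefficient of $t^{k+1}$ in the second then says that $\beta C_{ij}\,xHe_{k-1}(x)$ is a multiple of $He_k(x)$. This is false, because $xHe_{k-1}=He_k+(k-1)He_{k-2}$.

The bounded variables $X_i$ and $\tilde X_i$ therefore have the same law for every $i$. Thus $\Psi_\lambda=\mathrm{id}$ and $\rho_{\mathbf1}=\tilde\rho_{\mathbf1}$, so $p$ is symmetric. ∎

**Proof of Theorem 1.** By (3), $F_{ij}(0,\cdot)=C_{ij}V_{ij}[1]$. Since the covariance graph is connected, these fields generate $\mathfrak{so}(d)$. The polynomial members of $\mathfrak L$ of degree at most $k$ form a finite-dimensional $\mathfrak{so}(d)$-module. Hence the space $\mathfrak p$ of all polynomial members is rotation invariant.

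Relabel so that $C_{12}\ne0$. Along $\lambda=te_1$, the flow changes only $z_1$, by a map $\varphi_t$. Pulling back the Hamiltonian in (3) gives the lasso $V_{12}[f_t]$, where
$$f_t(z_1)=\frac{\Sigma_{12}(te_1,\varphi_t(z_1))}{\varphi_t'(z_1)} .$$
At $t=0$, the Taylor coefficients in $t$ of $m$, $\Sigma$ and $\varphi_t$ are polynomials in $z_1$. The same is therefore true of $f_t$, and the corresponding fields belong to $\mathfrak p$.

One of these coefficients is nonconstant. Otherwise, by analyticity, each $f_t$ would be constant in $z_1$. Comparing second components of the lasso would give
$$\partial_t\big[m_2(te_1,\varphi_t(z_1))\big]=z_1f_t,$$
and so $m_2(te_1,\varphi_t(z_1))=z_1\int_0^tf_u\,du$. Since $m_2$ is bounded, this forces $f_t\equiv0$, contrary to $f_0=C_{12}$.

Lemma 4 now applies to the polynomials $f(z_1,z_2)$ with $V_{12}[f]\in\mathfrak p$. An even polynomial, after subtraction of its constant term, vanishes to second order at the origin. Cutting it off there changes its field by a uniformly small amount. So the locally uniform closure of $\mathfrak p$ contains $V_{12}[f]$ for every even polynomial $f(z_1,z_2)$.

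By rotation invariance and Lemma 3, this closure contains every odd smooth solenoidal field. Lemmas 1(2) and 2(2) show that $G$ contains all odd automorphisms. If $p$ is not symmetric, Lemmas 5 and 2(3) give $G=\mathrm{Aut}$. The reduction in A.2 completes the proof. ∎

### A.4 Two speeds

If $n\le2$, the dataset is symmetric and all flows are odd. If $n\le|I|$, some unit vector $w\in\mathbb R^I$ is orthogonal to all centred data points, and every two-speed flow conserves $w\cdot z$. The same applies to $J$. None of these cases is universal.

For sufficiency, the case $d=2$ follows from Theorem 1. Indeed, almost every dataset of at least three points has nonzero covariance and a nonzero third moment. We may thus assume $|I|\ge2$ and $n>\max(|I|,|J|)$.

Almost every such dataset $\mathcal D$ has the following properties.

- Its pairwise distances are distinct.
- Every difference $v=b-a$ of distinct points has nonzero components $v_I$ and $v_J$. These components span $\mathbb R^I$ and $\mathbb R^J$.
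- For distinct $a,b,c$, let $\theta$ and $\phi$ be the angles between the $I$-components and between the $J$-components of $b-a$ and $c-a$. Then $\sin\theta\cos\theta\cos\phi\ne0$. If $|J|\ge2$, then also $\sin\phi\ne0$ and $\sin(\theta\pm\phi)\ne0$.

We will use one copy of $\mathbb R^d$ for each data point, so that a field is a tuple $(w_a)_{a\in\mathcal D}$. For $v=b-a$, let $P_{ab}=\operatorname{span}(v_I,v_J)$. Write $V_P$ for the operator $V$ in the orthonormal basis of $P=P_{ab}$ along $v_I,v_J$. Let $\mathfrak y_{ab}$ consist of the tuples with
$$w_a=V_P[f],\qquad w_b(\xi)=-w_a(-\xi),$$
and all other components zero, where $f$ is a polynomial on $P$.

For a graph $\mathcal E$ on $\mathcal D$, let $E_a$ be the sum of the planes $P_{ab}$ over the neighbours of $a$. Let $\mathfrak m(\mathcal E)$ consist of the smooth solenoidal tuples satisfying two conditions:

- $w_a$ takes values in $E_a$ and depends only on the projection onto $E_a$;
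- $w_b(\xi)=-w_a(-\xi)$ whenever $\{a,b\}$ is a connected component of $\mathcal E$.

**Lemma 6.** *The closed Lie algebra generated by the $\mathfrak y_{ab}$, for $\{a,b\}\in\mathcal E$, contains $\mathfrak m(\mathcal E)$.*

*Proof.* Let $a$ have at least two neighbours. We first show that the rotations $R_b=(b-a)_I\wedge(b-a)_J$ generate $\mathfrak{so}(E_a)$.

If $|J|=1$, any two of them generate $\mathfrak{so}(3)$. Otherwise any two lie in a copy of $\mathfrak{so}(4)=\mathfrak{so}(3)\oplus\mathfrak{so}(3)$. Their projections to the two factors make angles $\theta-\phi$ and $\theta+\phi$, so they generate each factor. The two cosines differ, so no automorphism of $\mathfrak{so}(3)$ matches the projections. By Goursat's lemma they generate $\mathfrak{so}(4)$.

Suppose we have obtained $\mathfrak{so}(E)$, with $\dim E\ge3$, and add a further rotation $u\wedge w$. Write $u=u_0+u_1$ and $w=w_0+w_1$ along $E\oplus E^\perp$. The vectors $u_0,w_0$ are orthogonal, and they are nonzero because $\cos\theta\cos\phi\ne0$.

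Take $A\in\mathfrak{so}(E)$ with $Aw_0=0$ and $Au_0\ne0$. Then $[A,u\wedge w]=Au_0\wedge w_1$ modulo $\mathfrak{so}(E)$. This yields $E\wedge w_1$, and similarly we get $E\wedge u_1$. Together they generate the rotations of the enlarged space.

Let $\mathfrak n$ be generated by the $\mathfrak y_{ab}$ at $a$. By Lemma 3, its projection $\mathfrak n_a$ to component $a$ consists of all polynomial solenoidal fields on $E_a$. The members of $\mathfrak n$ supported in component $a$ form an ideal $\mathfrak i$ of $\mathfrak n_a$.

This ideal contains $[R_b,R_c]$ for all $b\ne c$. The quotient of $\mathfrak{so}(E_a)$ by its intersection with $\mathfrak i$ is therefore abelian, hence zero. So $\mathfrak i$ contains $[\mathfrak{so}(E_a),\mathfrak n_a]$. This is all of $\mathfrak n_a$ by complete reducibility: in dimension at least three, a rotation-invariant field is radial, and a smooth radial solenoidal field vanishes.

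We have obtained all polynomial fields required at vertices of degree at least two. Subtraction gives those at adjacent leaves. For isolated edges, $\mathfrak y_{ab}$ is already the required polynomial space. Density follows from Lemma 3. ∎

**Proof of Theorem 2.** Write $\lambda v=\lambda_1v_I+\lambda_2v_J$.

*Step 1: coordinates at zero noise.* Near the data point $a$, use $\xi=z-\lambda a$. Equation (1) becomes $d\xi=u_I\,d\lambda_1+u_J\,d\lambda_2$, where
$$u=\frac{\sum_{b\ne a}(b-a)Q_b}{1+\sum_{b\ne a}Q_b},\qquad Q_b=\exp\Big(\lambda(b-a)\cdot\xi-\tfrac12|\lambda(b-a)|^2\Big). \tag{7}$$
Fix $\eta\in\mathbb R$ and let $\lambda=(t,t+\eta)$. On compact sets, $u$ and all its derivatives are $O(e^{-\kappa t^2})$ as $t\to\infty$. Here and below $\kappa>0$ may decrease from line to line.

For $\eta=0$, each $\xi\in\mathbb R^d$ is thus the limit of a unique trajectory. Following it back to $t=0$ defines a diffeomorphism from $\mathbb R^d$ onto an open set $\Omega_a$ of latent codes. It pulls $\gamma$ back to $\gamma/n$, because $\rho_\lambda(\xi+\lambda a)\to\gamma(\xi)/n$.

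The sets $\Omega_a$ are disjoint, so their union $\Omega$ has full measure. In these coordinates, fields on $\Omega$ are tuples as above. Let $\overline{\mathfrak L}$ be the closure of $\mathfrak L$ in $C^\infty(\Omega)$. It is a Lie algebra.

*Step 2: isolating each pair of points.* We prove $\mathfrak y_{ab}\subset\overline{\mathfrak L}$ by induction on $r=|b-a|$. Let $\mathcal E$ be the graph of strictly closer pairs. By induction and Lemma 6, $\mathfrak m(\mathcal E)\subset\overline{\mathfrak L}$.

Take the lasso along the path with vertices $0$, $(T,T)$, $(T,T+\eta)$, $(t,t+\eta)$, and let $T\to\infty$. The limit $W_t\in\overline{\mathfrak L}$ is the curvature at $(t,t+\eta)$, transported to infinity.

Define $W_t^{\mathcal E}$ in the same way, keeping in (7) only the neighbours in $\mathcal E$. Each component is then the corresponding field for a smaller dataset, so it is solenoidal. At each vertex $c$, it involves only the space $E_c$. The two components of an isolated edge are mirror images. Thus $W_t^{\mathcal E}\in\mathfrak m(\mathcal E)$.

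Put $v=b-a$. In component $a$, the true and truncated velocities differ by
$$vQ_b+O\big(e^{-(r^2/2+\kappa)t^2}\big),$$
with the same estimate for all derivatives. Component $b$ has the mirrored leading term, and the other components have only the error term.

The part of the curvature linear in $u$ is $\partial_{\lambda_1}u_J-\partial_{\lambda_2}u_I$. For $u=vQ_b$ it equals $|v_I||v_J|V_P[Q_b]$. The quadratic part of the curvature, and the transport to infinity, each contribute an additional factor $O(e^{-\kappa t^2})$ to the difference. Therefore, in $C^\infty$,
$$W_t-W_t^{\mathcal E}=|v_I||v_J|\,e^{-|\lambda v|^2/2}\,Y_\lambda+O\big(e^{-(r^2/2+\kappa)t^2}\big), \tag{8}$$
where $Y_\lambda$ has components $V_P[e^{\lambda v\cdot\xi}]$ at $a$ and $V_P[e^{-\lambda v\cdot\xi}]$ at $b$.

Let $\alpha$ be a continuous functional annihilating $\overline{\mathfrak L}$. It has compact support, so $A(\lambda)=\alpha(Y_\lambda)$ is entire of exponential type. By (8),
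$$A(t,t+\eta)=O(e^{-\kappa t^2}).$$
An entire function of one variable and of exponential type that decays faster than every exponential along a ray is zero [18]. Since $\eta$ was arbitrary, $A\equiv0$. The derivatives of $Y_\lambda$ at $\lambda=0$ span $\mathfrak y_{ab}$, so Hahn–Banach completes the induction.

For the complete graph, every $E_a$ equals $\mathbb R^d$. Hence $\overline{\mathfrak L}$ contains all smooth solenoidal fields on $\Omega$. Lemmas 1(2) and 2(2) give $\mathrm{Aut}(\Omega_a)\subset G$ for every $a$.

*Step 3: connecting the sets $\Omega_a$.* Declare $a$ and $b$ equivalent if $\mathrm{Aut}(\Omega_a\cup\Omega_b)\subset G$. By Lemma 2(4), this is an equivalence relation. The unions $\Omega_A$ over its classes $A$ are the maximal sets $B$ with $\mathrm{Aut}(B)\subset G$, so $G$ permutes them. Since loops can be shrunk continuously, $\mathcal H$ preserves each of them.

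Let $\Phi_0$ be the flow along the diagonal to $(L,L)$, and let $\Phi_1$ be the flow through $(L,0)$ to $(L,L)$. Then $\Phi_0^{-1}\Phi_1$ preserves $\Omega_A$. Moreover, $\Phi_0/L\to a$ on $\Omega_a$, and the data points have distinct $I$-components.

It follows that membership of $z$ in $\Omega_A$ can be read from $\Phi_1(z)_I$, with error probability tending to zero. But $\Phi_1(z)_I$ depends only on $z_I$. So $\Omega_A$ is measurable with respect to $z_I$, up to a null set. Exchanging $I$ and $J$ shows that it is also measurable with respect to $z_J$. By independence, it has measure one. Thus $G=\mathrm{Aut}$. ∎

### A.5 The corollaries

**Proof of Corollary 1.** If $p$ is a point mass, take $L\to\infty$. Otherwise choose $w$ with $w^TCw>0$. Let $B$ have linearly independent rows close to $w$, so that all covariances of $BX$ are positive. If the covariance graph is already connected, take the identity instead.

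If $p$ is symmetric, then $T$ is odd by uniqueness of the Brenier map. In either case, Theorem 1 applied to the target $LBT$ gives
$$\|\Phi_c/L-BT\|\le(\sqrt d+\delta)/L .$$
Let $L\to\infty$. ∎

**Proof of Corollary 2.** Suppose $q\le Mp$ with $M>1$. Choose a centred ball $B$ with $\gamma(B)=1/M$. On $B$, let $T$ depend only on $z/|z|$ and send the uniform law on the sphere to $q$. Outside $B$, let it send the remaining Gaussian mass to $p-q/M$.

Then $T_\#\gamma=p$. As $\eta\to0$, the law $T_\#\mathcal N(0,\eta^2\mathrm{Id})$ converges to $q$ in total variation, hence in $W_2$ because the supports are bounded. For fixed $\eta\le1$, the measure $\mathcal N(0,\eta^2\mathrm{Id})$ has bounded density with respect to $\gamma$. It remains to approximate $T$ by $\Phi_c/L$ using (4). ∎

### A.6 Monotone schedules

**Proof of Theorem 3.** (1) Let $h(\theta)=\max_a\theta\cdot a$, where $a$ ranges over the support, and let $a(\theta)$ be a maximizer. We examine the flow far from the origin.

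A trajectory starting at $R\theta$ stays within a bounded distance of that point. As $R\to\infty$, the posterior therefore concentrates on the maximizers of $(\lambda\theta)\cdot a$. If $\lambda_i>0$, these maximizers share their $i$th coordinate for almost every $\theta$. Fubini's theorem and dominated convergence give
$$\Phi_c(R\theta)_i-R\theta_i\longrightarrow U_i(\theta):=\int a_i(\lambda\theta)\,d\lambda_i\quad\text{for a.e. }\theta .$$

If $\Phi_c$ is a gradient, then so is the bounded limit $U$, in the sense of distributions. Since $U$ is homogeneous of degree zero, Euler's identity identifies its potential as
$$\theta\cdot U(\theta)=\int d\,h(\lambda\theta)=Lh(\theta).$$
Consequently,
$$\int a_i(\lambda\theta)\,d\lambda_i=La_i(\theta)\quad\text{for a.e. }\theta. \tag{9}$$

Let $v$ be the support point with largest $i$th coordinate. Let $N$ be the closed cone of directions in which $v$ is a maximizer. It contains a neighbourhood of $e_i$.

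By monotonicity, $d\lambda_i$ is a positive measure of mass $L$. For almost every $\theta\in N$, the right side of (9) is as large as the left side can be. Hence $\lambda N\subset N$ at $d\lambda_i$-almost every time.

Suppose $\lambda_j>\lambda_i$ at such a time. Apply powers of $\lambda$ to $e_i\pm\varepsilon e_j$ and normalize. The limits show that $\pm e_j\in N$. Coordinate $j$ is then constant on the support, contrary to the assumption.

Thus $\lambda_i$ increases only while it is the largest coordinate. A coordinate that falls behind can never catch up. Since all coordinates end at $L$, they agree throughout.

(2) Parametrize monotone schedules proportionally to $\sum_i\lambda_i$. They then form a compact set under uniform convergence. Along a convergent sequence their derivatives converge weak-$*$, so the solutions of (1) converge pointwise. Displacements are uniformly bounded, so the convergence also holds in $L^2$. The infimum is therefore attained.

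If it were zero, part (1) would make the uniform flow a gradient. We rule this out by a commutator calculation, in the spirit of [5, 6]. Along $\lambda=t\mathbf1$, the Jacobian $M(t)$ at $z$ solves $\dot M=A(t)M$, where
$$A(t)=t\,\Sigma(t\mathbf1,z_t)=tC+t^2K_z+O(t^3)$$
is symmetric. Iterating the integral equation gives
$$M(L)-M(L)^T=\int_0^L\!\!\int_0^t[A(t),A(s)]\,ds\,dt+O(L^6)=\frac{L^5}{30}[K_z,C]+O(L^6).$$
For the given $z$, this is a nonzero real analytic function of $L$. Outside its discrete zero set, the Jacobian is not symmetric, so the flow is not a gradient.

Finally, almost every dataset has distinct values in each coordinate. The condition $[K_{e_2},C]\ne0$ is the nonvanishing of a polynomial in the data points. It holds for the points $(2,0)$, $(-1,1)$ and $(-1,-1)$, padded with zero coordinates and with any remaining points at the origin. It therefore holds for almost every dataset of $n\ge3$ points. ∎
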